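\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the off-diagonal singular value decay\\
in positive definite quasiseparable Sylvester equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Sylvester equations whose coefficients are symmetric positive
definite and whose data have low-rank off-diagonal blocks. Massei, Palitta
and Robol proved that the singular values of the off-diagonal blocks of the
solution decay geometrically, with an explicit rate and constant $4$. Their
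argument rests on Zolotarev's solution, by elliptic functions, of an
extremal problem for rational functions.

We give a short and self-contained proof, with the same rate and the same
constant. It uses no elliptic or theta functions, no conformal maps and no
alternation theorem. The key step is to factor a polynomial without real
zeros and to apply the triangle inequality to each factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note is concerned with the rank structure of the solution of
\begin{equation}\label{eq:sylv}
  AX+XB=C,\qquad A,B,C\in\mathbb R^{n\times n},
\end{equation}
when $A$ and $B$ are symmetric with spectra in $[a,b]$, $0<a<b$. We suppose
that the data are \emph{quasiseparable}: in every $2\times2$ partitioning
with square diagonal blocks, the off-diagonal blocks of $A$, $B$ and $C$
have rank at most $k_A$, $k_B$ and $k_C$, respectively. Banded matrices,
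such as those coming from finite differences, are the basic example.

The main theorem of Massei, Palitta and Robol \cite[Theorem~2.7]{MPR} says
that each such block $Y$ of $X$ satisfies
\begin{equation}\label{eq:main}
  \sigma_{1+k\ell}(Y)\le 4\rho^{-2\ell}\sigma_1(Y),\qquad
  k:=k_A+k_B+k_C,\quad \ell=1,2,\dots
\end{equation}
The rate is expressed through the Gr\"otzsch ring function
$\mu$:\footnote{In the arXiv text of \cite{MPR} the argument of $\mu$ is
printed as $b/a$, which is outside its domain $(0,1)$, and the square root
in $K$ is missing. We follow \cite[(3.2)]{BT}, from which these formulas are
quoted there.}
\begin{equation}\label{eq:rho}
\begin{gathered}
  \rho=\rho(a,b):=\exp\left(\frac{\pi^2}{2\mu(a/b)}\right),\qquad
  \mu(\lambda):=\frac\pi2\,\frac{K(\sqrt{1-\lambda^2})}{K(\lambda)},\\
  K(\lambda):=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\lambda^2t^2)}}.
\end{gathered}
\end{equation}
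This estimate is what justifies solving \eqref{eq:sylv} in a hierarchical
matrix format.

The proof in \cite{MPR} observes that $Y$ solves a Sylvester equation with a
right-hand side of rank at most $k$, and then quotes two results of
Beckermann and Townsend \cite[Theorem~2.1 and Corollary~3.2]{BT}. The
difficulty lies in the second one, which bounds a Zolotarev number by
$4\rho^{-2\ell}$. Its derivation starts from the explicit best rational
approximation of the sign function by Jacobi elliptic functions
\cite{Akh,Zol}, applies the Gauss and Landen transformations, and inverts
$\mu$ by means of the infinite products for theta functions. A different
approach, based on conformal maps and Faber rational functions, covers more
general sets but yields larger constants \cite{RTW}.

The earlier work closest to ours relies on the arithmetic-geometric mean.
Wachspress \cite{Wac} used it to find the optimal parameters of the ADI
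iteration when $\ell$ is a power of two. For the related problem of
approximating $\sqrt x$, Braess \cite[Section~V.5]{Bra} and Braess and
Hackbusch \cite{BH} derived error bounds by combining this mean with the
fact that a scaled Heron step turns a best approximant into a best
approximant of twice the degree; see also \cite{Nin}. That fact comes from
the characterization of best rational approximants by alternation.

We borrow from these works the plan of comparing the degrees $\ell$ and
$2\ell$, and we simplify it in two places. First, only one inequality
between the two errors is needed, and we obtain it by building a rational
function of degree $\ell$ from one of degree $2\ell$
(Lemma~\ref{lem:halve}). This removes the theory of best approximation,
together with the passage through $\sqrt x$ or the sign function. Second,
no asymptotic analysis is needed: the best constant $M$ in the scalar
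estimate is finite and satisfies $M^2\le2M$. The proof of \eqref{eq:main}
then requires only calculus, the fundamental theorem of algebra and basic
linear algebra.

The note has the following structure. In Section~\ref{sec:decay} we
establish the scalar estimate and deduce \eqref{eq:main}. In
Section~\ref{sec:approx}, which is a complement, we give a short derivation
of a quasiseparable approximant of $X$. Section~\ref{sec:final} contains
some closing comments.

\section{Singular value decay in the solution}\label{sec:decay}

Singular values are listed in nonincreasing order, and the list is
continued with zeros.

\subsection{Quasiseparable matrices}

\begin{definition}\label{def:qs}
The \emph{off-diagonal blocks} of an $n\times n$ matrix $N$ are
$N(j+1:n,1:j)$ and $N(1:j,j+1:n)$, for $1\le j<n$. The largest of their
ranks is the \emph{quasiseparable rank} of $N$.
\end{definition}

These are the blocks treated in the proof of \cite[Theorem~2.7]{MPR}. Every
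submatrix lying strictly below or strictly above the diagonal is contained
in one of them; we return to such submatrices in Remark~\ref{rem:blocks}.

\subsection{A Zolotarev problem on an interval}

For $0<a<b$ and $\ell\ge1$ we set
\begin{equation}\label{eq:E}
  E_\ell(a,b):=\min_{p_1,\dots,p_\ell\in[a,b]}\ \max_{x\in[a,b]}|r(x)|,
  \qquad r(x)=\prod_{j=1}^\ell\frac{x-p_j}{x+p_j}.
\end{equation}
We call the $p_j$ the \emph{shifts} of $r$. The minimum exists by
compactness, and taking all the shifts equal to $a$ gives
\begin{equation}\label{eq:trivial}
  E_\ell(a,b)\le\left(\frac{b-a}{b+a}\right)^\ell<1.
\end{equation}
Our goal is the bound $E_\ell\le2\rho^{-\ell}$. The factor $2$ comes from
the following lemma, which halves the degree.

\begin{lemma}\label{lem:halve}
For $0<a<b$ and $\ell\ge1$ we have $E_\ell(a,b)^2\le2E_{2\ell}(a,b)$.
\end{lemma}

\begin{proof}
Take $\epsilon$ with $E_{2\ell}(a,b)<\epsilon<1$, and shifts
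$p_1,\dots,p_{2\ell}\in[a,b]$ such that $|r|<\epsilon$ on $[a,b]$. Write
$r(x)=P(x)/P(-x)$ with $P(x):=\prod_{j=1}^{2\ell}(x-p_j)$, and set
\[
  Q(x):=P(x)+\epsilon P(-x).
\]
Let $x\ge0$. Then $P(-x)>0$. Moreover $r(x)>-\epsilon$, since outside
$[a,b]$ the $2\ell$ factors of $P$ all have the same sign. Hence
\[
  Q(x)=P(-x)\,(r(x)+\epsilon)>0,\qquad
  Q(-x)=P(-x)\,(1+\epsilon r(x))>0.
\]
So the real polynomial $Q$, of degree $2\ell$, has no real zeros, and its
zeros form $\ell$ conjugate pairs $z_j,\bar z_j$.

Let $q_j$ be the point of $[a,b]$ nearest to $|z_j|$. For $x\in[a,b]$,
\[
  \frac{|x-q_j|}{x+q_j}\le\frac{\bigl|x-|z_j|\bigr|}{x+|z_j|}
  \le\frac{|x-z_j|}{|x+z_j|}.
\]
The first inequality holds because $|x-q|/(x+q)$ decreases as $q>0$ moves
towards $x$, and the second is the triangle inequality. Squaring and
multiplying over $j$, we find
\[
  \prod_{j=1}^\ell\left(\frac{x-q_j}{x+q_j}\right)^2
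  \le\frac{Q(x)}{Q(-x)}
  =\frac{r(x)+\epsilon}{1+\epsilon r(x)}
  \le\frac{2\epsilon}{1+\epsilon^2}\le2\epsilon,\qquad x\in[a,b],
\]
because $t\mapsto(t+\epsilon)/(1+\epsilon t)$ is increasing on $[-1,1]$.
Thus $E_\ell(a,b)^2\le2\epsilon$, and we let $\epsilon$ decrease to
$E_{2\ell}(a,b)$.
\end{proof}

The next lemma is classical. Part (i) is the step used by Wachspress
\cite{Wac}, part (ii) is Gauss' transformation, and part (iii) is a crude
estimate in which the value of the constant plays no role. We include the
proofs so that nothing has to be looked up.

\begin{lemma}\label{lem:agm}
Let $0<a<b$, $a_1:=\sqrt{ab}$, $b_1:=(a+b)/2$ and $\ell\ge1$. Then
\[
  \textup{(i)}\ E_{2\ell}(a,b)\le E_\ell(a_1,b_1),\qquad
  \textup{(ii)}\ \rho(a,b)^2=\rho(a_1,b_1),\qquad
  \textup{(iii)}\ \rho(a,b)\le e^\pi\,\frac{b+a}{b-a}.
\]
\end{lemma}

\begin{proof}
The function $\varphi(x):=\frac12(x+ab/x)$ maps each of $[a,a_1]$ and
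$[a_1,b]$ bijectively onto $[a_1,b_1]$, and it maps $[b,\infty)$ bijectively
onto $[b_1,\infty)$.

(i) Every shift in $[a_1,b_1]$ equals $\varphi(p)$ for some $p\in[a,b]$.
Then $ab/p\in[a,b]$ as well, and
\[
  \frac{\varphi(x)-\varphi(p)}{\varphi(x)+\varphi(p)}
  =\frac{x-p}{x+p}\cdot\frac{x-ab/p}{x+ab/p}.
\]
So, if $r$ attains $E_\ell(a_1,b_1)$, then $r\circ\varphi$ has the form
\eqref{eq:E} with $2\ell$ shifts in $[a,b]$, and its modulus on $[a,b]$ is
at most $E_\ell(a_1,b_1)$.

(ii) Put $\lambda:=a/b$, $\lambda':=\sqrt{1-\lambda^2}$ and
$w_{a,b}(x):=|(x^2-a^2)(x^2-b^2)|^{-1/2}$. Substituting $x=b/t$ in
$K(\lambda)$ and $x=b\sqrt{1-\lambda'^2t^2}$ in $K(\lambda')$ gives
\begin{equation}\label{eq:ratio}
  \log\rho(a,b)=\pi\,\frac{K(\lambda)}{K(\lambda')}
  =\pi\,\frac{\int_b^\infty w_{a,b}(x)\,dx}{\int_a^b w_{a,b}(x)\,dx}.
\end{equation}
The identities
\[
  \varphi(x)^2-a_1^2=x^2\varphi'(x)^2,\qquad
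  \varphi(x)^2-b_1^2=\frac{(x^2-a^2)(x^2-b^2)}{4x^2}
\]
show that $w_{a_1,b_1}(\varphi(x))\,|\varphi'(x)|=2w_{a,b}(x)$. Under
$\varphi$, the half-line $[b,\infty)$ covers $[b_1,\infty)$ once and $[a,b]$
covers $[a_1,b_1]$ twice. Hence replacing $(a,b)$ with $(a_1,b_1)$ doubles
the upper integral in \eqref{eq:ratio} and leaves the lower one unchanged.

(iii) Since $K(\lambda')\ge K(0)=\pi/2$, we have $\log\rho\le2K(\lambda)$.
From $1-\lambda^2t^2\ge\max\{1-t^2,\lambda'^2\}$ we obtain
\[
  K(\lambda)\le\int_0^\lambda\frac{dt}{1-t^2}
   +\frac1{\lambda'}\int_\lambda^1\frac{dt}{\sqrt{1-t^2}}
  =\frac12\log\frac{b+a}{b-a}+\frac{\arcsin\lambda'}{\lambda'},
\]
and the last term is at most $\pi/2$.
\end{proof}

We now consider all the intervals at once, so that the trivial bound
\eqref{eq:trivial} improves itself.

\begin{theorem}\label{thm:scalar}
For $0<a<b$ and $\ell\ge1$ we have $E_\ell(a,b)\le2\rho(a,b)^{-\ell}$.
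\end{theorem}

\begin{proof}
Fix $\ell$ and let $M:=\sup_{0<a<b}\rho(a,b)^\ell E_\ell(a,b)$. By
\eqref{eq:trivial} and Lemma~\ref{lem:agm}(iii), $M\le e^{\pi\ell}$ is
finite. By Lemma~\ref{lem:halve} and Lemma~\ref{lem:agm}(i)--(ii),
\[
  \bigl(\rho(a,b)^\ell E_\ell(a,b)\bigr)^2
  \le2\rho(a,b)^{2\ell}E_{2\ell}(a,b)
  \le2\rho(a_1,b_1)^\ell E_\ell(a_1,b_1)\le2M.
\]
Taking the supremum gives $M^2\le2M$, so $M\le2$.
\end{proof}

\subsection{Off-diagonal blocks of the solution}

The passage from scalars to matrices is not new. We use the block equation
of \cite{MPR} and the error formula of the ADI iteration \cite{PR}, which
has been applied to singular value bounds in \cite{BT,Pen}. Both are derived
in the proof.

\begin{theorem}[Massei, Palitta and Robol]\label{thm:main}
Let $A,B,C\in\mathbb R^{n\times n}$ have quasiseparable ranks at most
$k_A,k_B,k_C$, and set $k:=k_A+k_B+k_C$. Assume that $A$ and $B$ are
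symmetric with spectra in $[a,b]$, $0<a<b$, and let $\rho$ be given by
\eqref{eq:rho}. If $AX+XB=C$, then every off-diagonal block $Y$ of $X$, in
the sense of Definition~\ref{def:qs}, satisfies
\[
  \sigma_{1+k\ell}(Y)\le4\rho^{-2\ell}\sigma_1(Y),\qquad \ell=1,2,\dots
\]
\end{theorem}

\begin{proof}
Since $BX^T+X^TA=C^T$, it is enough to treat a lower block $Y=X_{21}$.
Partition $A$, $B$ and $C$ like $X$, and put $F:=A_{22}$, $G:=B_{11}$. The
$(2,1)$ block of the equation reads
\[
  FY+YG=R,\qquad R:=C_{21}-A_{21}X_{11}-X_{22}B_{21},
\]
and $R$ has rank at most $k$. The symmetric matrices $F$ and $G$ have
spectra in $[a,b]$, because their Rayleigh quotients are among those of $A$
and $B$.

Let $r$, with shifts $p_1,\dots,p_\ell$, attain $E_\ell(a,b)$, and set
\[
  U_j:=(F+p_jI)^{-1}(F-p_jI),\qquad V_j:=(G-p_jI)(G+p_jI)^{-1}.
\]
The identity $(F+p_jI)Y(G+p_jI)-(F-p_jI)Y(G-p_jI)=2p_jR$ shows that
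$Y-U_jYV_j$ has rank at most $k$. Therefore the telescoping sum
\[
  Y-r(F)\,Y\,r(G)
  =\sum_{j=1}^\ell U_1\cdots U_{j-1}\,(Y-U_jYV_j)\,V_{j-1}\cdots V_1
\]
has rank at most $k\ell$. Now $\sigma_{1+k\ell}(Y)$ is the distance, in the
spectral norm, from $Y$ to the matrices of rank at most $k\ell$. By the
spectral theorem and Theorem~\ref{thm:scalar},
\[
  \sigma_{1+k\ell}(Y)\le\norm{r(F)\,Y\,r(G)}_2
  \le E_\ell(a,b)^2\,\sigma_1(Y)\le4\rho^{-2\ell}\sigma_1(Y).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:log}
As in \cite{BT,MPR}, the standard inequality
$\mu(\lambda)\le\log(4/\lambda)$ for $0<\lambda<1$ (see
\cite[Section~3]{BT}) gives the more readable estimate
$4\rho^{-2\ell}\le4\exp\bigl(-\pi^2\ell/\log(4b/a)\bigr)$.
\end{remark}

\begin{remark}\label{rem:blocks}
Any submatrix $Y'$ of an off-diagonal block $Y$ satisfies
$\sigma_{1+k\ell}(Y')\le\sigma_{1+k\ell}(Y)\le4\rho^{-2\ell}\sigma_1(Y)$.
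Here $\sigma_1(Y)$ cannot be replaced with $\sigma_1(Y')$, so the theorem of
\cite{MPR} cannot be read as a statement on arbitrary submatrices away from
the diagonal. To see this, take $B=\diag(20,1,1,1,1)$ and
\[
  A=\begin{bmatrix}
    18&1&0&0&0\\ 1&10&1&1&5\\ 0&1&9&1&5\\ 0&1&1&16&9\\ 0&5&5&9&25
  \end{bmatrix},\qquad
  X=\begin{bmatrix}
    1884&-1&0&0&0\\ -64&19&0&0&0\\ 1&0&0&0&0\\ 0&1&0&0&0\\ 7&-4&0&0&0
  \end{bmatrix}.
\]
Then $C=\diag(71528,189,0,0,0)$ and $k=k_A=1$, and Gershgorin's theorem
allows $[a,b]=[1,44]$. The submatrix $X(3:4,1:2)$ is the identity, whereas
$4\rho^{-2}<0.6$ by Remark~\ref{rem:log}.
\end{remark}

\section{Quasiseparable approximants}\label{sec:approx}

In \cite[Theorem~2.16]{MPR}, a bound $\epsilon$ on the off-diagonal singular
values is converted into a quasiseparable approximant with error
$2\sqrt n\,\epsilon$ in the spectral norm. This step also has a short proof,
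which gives a slightly better bound. We truncate the blocks one after the
other, as is customary for this structure \cite{DV}, and we add up the
errors by the orthogonality argument familiar from the tensor-train SVD
\cite{Ose}.

\begin{theorem}\label{thm:approx}
Let $N$ be an $n\times n$ matrix such that $\sigma_{m+1}(Y)\le\epsilon$ for
all its off-diagonal blocks $Y$. Then some $\widetilde N$ of quasiseparable
rank at most $m$ satisfies
$\norm{N-\widetilde N}_F\le\sqrt{2(n-1)}\,\epsilon$.
\end{theorem}

\begin{proof}
Denote by $H_j$ the block in rows $j+1,\dots,n$ and columns $1,\dots,j$ of
the current matrix, which is initially $N$. For $j=1,\dots,n-1$, overwrite
$H_j$ with its SVD truncated to rank at most $m$. The new block equals both
$S_jH_j$ and $H_jT_j$, for suitable orthogonal projectors $S_j$ and $T_j$.
Thus step $j$ replaces $H_i$ with $(I\oplus S_j)H_i$ if $i<j$, and with
$H_i(T_j\oplus I)$ if $i>j$. No singular value of any $H_i$ ever increases,
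so at the end all the $H_i$ have rank at most $m$.

Just before step $j$, the first $j-1$ columns of $H_j$ (if any) form a
submatrix of $H_{j-1}$, so $H_j$ has rank at most $m+1$. Hence the
correction $D_j$ made to $H_j$ satisfies
$\norm{D_j}_F=\sigma_{m+1}(H_j)\le\epsilon$. After step $j$ we have
$H_j=H_jT_j$, and this persists because later steps multiply $H_j$ on the
left. So the restriction $D$ of any later correction to this block satisfies
$D=DT_j$, while $D_jT_j=0$. The $n-1$ corrections are therefore orthogonal
in the Frobenius inner product, and their sum has norm at most
$\sqrt{n-1}\,\epsilon$.

Only entries strictly below the diagonal have changed. Applying the same
procedure to the transpose takes care of those above it, and the two squared
errors add.
\end{proof}

Taking $m=k\ell$ and using $\sigma_1(Y)\le\norm X_2$ in
Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}
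Under the assumptions of Theorem~\ref{thm:main}, for every $\ell\ge1$ there
is a matrix $\widetilde X$ of quasiseparable rank at most $k\ell$ such that
$\norm{X-\widetilde X}_F\le4\sqrt{2(n-1)}\,\rho^{-2\ell}\norm X_2$.
\end{corollary}

\section{Final remarks}\label{sec:final}

We have recovered the decay estimate of \cite{MPR} for symmetric positive
definite coefficients, for every $\ell$ and with no loss in the rate or in
the constant, without solving Zolotarev's problem. Only two properties of
$\rho$ were used: it is squared by a step of the arithmetic-geometric mean,
and it is bounded by a multiple of $(b+a)/(b-a)$.

The argument does not provide formulas for the optimal shifts, nor the exact
value of the Zolotarev numbers, for which we refer to \cite{Akh,BT}. It is
also specific to real intervals, so it does not address the extension to
non-normal coefficients in \cite[Theorem~2.12]{MPR}, where the Zolotarev
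number is left unevaluated.

\end{document}
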